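# Two Categories at a Time: Anonymous Path-Independent Reserve Systems under Scarcity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reserve systems with overlapping categories usually process their units in a precedence order, and the order affects who is served. We determine how far such an order can be avoided. Fix any categories and reserves in the threshold reserve model. Consider a deterministic mechanism that complies with eligibility, respects priorities, is non-wasteful, anonymous and path independent, and reads long priority lists only to a bounded depth. We prove that whenever each category has at least as many beneficiaries as there are units in total, the mechanism serves the patients selected by one fixed sequence of stages, each involving at most two categories. Conversely, every such sequence arises from a mechanism that satisfies these axioms and, in all markets, maximizes first the number of units allocated and then the number of beneficiary assignments. Under these axioms, two categories can share their common beneficiaries equally up to rounding, while three or more categories with $n$ units each must miss equal sharing by at least $n/4$ units in some market.

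## 1 Introduction

A reserve system divides a scarce resource, such as a stock of vaccines, among categories that rank patients by different criteria. When a patient stands high in several categories, someone must decide which one pays for her vaccine. She does not care, but the patients waiting behind her do. The usual answer is a precedence order over the units (Kominers and Sönmez, 2016). Such an order looks like an administrative detail, yet it can matter as much as the sizes of the reserves (Dur, Kominers, Pathak and Sönmez, 2018).

Evren (2023) studies reserve systems in which each category has its own priority ordering and its own beneficiary and eligibility thresholds. His Iterative Max-in-Max Assignment Mechanism (IMMAM) respects priorities and allocates as many vaccines as possible. Subject to that, it makes as many beneficiary assignments as possible. It is also path independent, which guarantees stable outcomes when several institutions allocate at once (Chambers and Yenmez, 2017). IMMAM thus frees the policymaker from ranking incomparable groups of patients on a single list. It still asks her to rank the categories.

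Is that ranking a feature of one algorithm, or is it forced by path independence? More generally, what are all the mechanisms a policymaker could use?

We answer these questions for *oversubscribed* markets, in which every category has at least as many beneficiaries as there are vaccines. Besides feasibility and path independence, we assume that the mechanism ignores names and does not read arbitrarily far down long priority lists. Then the vaccines are split into a fixed sequence of stages, and **no stage involves more than two categories**. Each stage selects from the patients left by earlier stages, and uses no information about those already selected. The number of categories and the reserves are arbitrary. No axiom mentions an order or compares different reserve vectors, and the axioms that compare markets concern only who is served.

Sections 2 and 3 give the model and the axioms, and Section 4 defines staged rules. Section 5 states the characterization and its converse. The converse shows that Evren's two optimality objectives impose no further restriction on oversubscribed markets.

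Section 6 draws the consequences. With one vaccine per category, precedence orders are the only possibility. With three or more categories, the simultaneous processing proposed by Delacrétaz (2021) cannot be approximated within our class. Section 7 reviews related work and Section 8 concludes. The proofs are in Appendix A.

## 2 The Threshold Reserve Model

We use the model of Evren (2023). A finite set $\mathcal C$ of **categories** and positive integer **reserves** $r=(r_c)_{c\in\mathcal C}$ are fixed throughout. There are $q=\sum_c r_c$ vaccines.

A **market** consists of a finite set $\mathcal P$ of **patients**, drawn from an infinite population, and a strict **priority ordering** $\pi_c$ of $\mathcal P\cup\{\beta,\eta\}$ for each category $c$, with $\beta$ above $\eta$. The patients above $\beta$ form the set $\mathcal B_c$ of **beneficiaries** of $c$. Those above $\eta$ form the set $\mathcal E_c$ of patients **eligible** for $c$. A **sub-market** is obtained by removing patients. A market is **oversubscribed** if $|\mathcal B_c|\ge q$ for every $c$.

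A **matching** $\mu:\mathcal P\to\mathcal C\cup\{\varnothing\}$ assigns at most $r_c$ patients to each $c$. Patient $p$ is **served** if $\mu(p)\ne\varnothing$. A **mechanism** assigns a matching to every market. Mechanisms are therefore deterministic and defined on the universal domain of priorities and thresholds.

## 3 Feasibility Axioms and Desiderata

### 3.1 Feasibility Axioms

**Definition 3.1.** A matching $\mu$ is **feasible** if it has the following three properties.

1. It **complies with eligibility**: $\mu(p)=c$ implies $p\in\mathcal E_c$.
2. It **respects priorities**: $\mu(p)=c$ and $\mu(p')=\varnothing$ imply $p\,\pi_c\,p'$.
3. It is **non-wasteful**: if an unserved patient is eligible for $c$, then $|\mu^{-1}(c)|=r_c$.

A mechanism has a property of matchings if all its outcomes have it.

### 3.2 Desiderata

**Definition 3.2.** A mechanism is **path independent** if in every market
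$$C(X\cup Y)=C\big(C(X)\cup C(Y)\big)\qquad\text{for all }X,Y\subseteq\mathcal P,$$
where $C(X)$ is the set served in the sub-market on $X$.

By Aizerman and Malishevski (1981), this is equivalent to two conditions together. **Substitutability** says that a served patient remains served when others leave. **Consistency** says that the served set is unchanged when unserved patients leave.

**Definition 3.3.** A mechanism is **anonymous** if renaming the patients renames the served set accordingly.

Anonymity excludes a hidden baseline ordering, such as identification numbers. It does not require equal treatment of categories.

**Definition 3.4.** A mechanism has **bounded depth** if there is an integer $D$ with the following property. Among markets in which every category has at least $D$ beneficiaries, the served set is determined by the ordered lists of the top $D$ patients of each category.

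A patient with $q$ others above her in $\pi_c$ can never be assigned to $c$ without violating priorities. The axiom asks that such remote positions eventually be ignored. The bound $D$ may be arbitrarily large.

We call a mechanism **admissible** if it is feasible, path independent, anonymous and of bounded depth. The last desideratum is Evren's optimality criterion, which we use only for the converse.

**Definition 3.5.** A matching is **max-in-max** if, among matchings that comply with eligibility, it maximizes first the number of served patients and then the number of patients assigned to a category of which they are beneficiaries.

IMMAM is admissible. Evren (2023) proves that it complies with eligibility, respects priorities, and is max-in-max and path independent. It never uses names. In an oversubscribed market it simply lets the categories pick in precedence order, so it has depth $q$.

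## 4 Staged Rules

A **profile** $L=(L_c)_{c\in\mathcal C}$ gives each category a finite ordered list of distinct patients. A patient may be on several lists. The **beneficiary profile** of a market lists each $\mathcal B_c$ in priority order.

We write $L-p$ for the result of **deleting** $p$ from all lists. To **append** a patient to list $c$ is to put her at its end, when she is not already on it. She is **new** if she was on no list. We write $\mathbf 1_c$ for a unit vector and $|x|$ for the sum of the coordinates of $x$.

**Definition 4.1.** A **charging function** with quotas $x$ assigns to every profile an integer vector $f(L)$ with $0\le f(L)\le x$. It vanishes on the empty profile, is unchanged by renaming patients, and satisfies the following conditions.

- **(C1)** Deleting a patient leaves $f$ unchanged or lowers one coordinate by one.
- **(C2)** Appending a patient to list $c$ does not lower $|f|$ and does not raise $f_d$ for any $d\ne c$.
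- **(C3)** If $f_c<x_c$, appending a new patient to list $c$ adds $\mathbf 1_c$ to $f$.

Think of $L_c$ as the patients who clear the cutoff of $c$. Then $f_c(L)$ is the number of vaccines charged to $c$.

A charging function selects patients by lowering cutoffs. A **prefix profile** of $L$ consists of an initial segment of each list.

> **Selection process.** Start with the empty prefix profile $P$ of $L$. While some $c$ has $f_c(P)<x_c$ and $P_c\ne L_c$, extend $P_c$ by the next entry of $L_c$. The selected set $\mathrm{Ch}_f(L)$ consists of the patients in the final $P$.

The order of the steps does not matter (Lemma A.2).

**Definition 4.2.** A **stage** is a charging function with at most two positive quotas. A **staged rule** is a finite sequence of stages whose quotas sum to $r$. The stages select in turn, each from the profile obtained by deleting all patients selected earlier.

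A stage with one category takes the top remaining patients on its list. Staged rules made of such stages are the usual precedence orders over units. A stage with two categories can do more.

**Example 4.3.** Suppose that $n_1$ patients are only on list 1, that $n_2$ are only on list 2, and that $m$ are on both. Let $\sigma$ be the permutation relating the two orderings of the $m$ shared patients. Take any function $g$ on permutations that vanishes on the empty permutation and falls by 0 or 1 when an element is deleted. Then
$$\big(n_1+g(\sigma),\ n_2+m-g(\sigma)\big)$$
satisfies (C1)–(C3) with infinite quotas. Stopping the selection process at any finite quotas gives a stage (Lemma A.4(a)). The choice $g(\sigma)=\lceil m/2\rceil$ gives the **equal-sharing stage**. ∎

## 5 The Characterization

**Theorem 5.1.** *For every admissible mechanism there is a staged rule with the following property. In every market, the mechanism serves all patients whom the staged rule selects from the beneficiary profile. It serves exactly these patients whenever there are $q$ of them, and in particular in every oversubscribed market.*

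*Proof.* See Appendix A.2. ∎

The proof first recovers a charging function from the served sets. We place dummy patients below the cutoffs and count how many are displaced. Next, we show that a charging function is determined by its values on profiles with two lists.

The main step uses the other categories to test the first two. Given two lists, we ask whether some third list on the same patients would attract a charge. The answer turns out to depend only on the number of patients and the two charges. This yields a boundary across which no information about earlier selections can pass, and a stage can then be split off.

Every staged rule does occur, even under Evren's optimality criterion.

**Theorem 5.2.** *For every staged rule there is an admissible max-in-max mechanism that, in every oversubscribed market, serves exactly the patients whom the staged rule selects from the beneficiary profile.*

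*Proof.* See Appendix A.3. ∎

On oversubscribed markets, therefore, admissible mechanisms, admissible max-in-max mechanisms and staged rules generate the same class of choice functions.

## 6 Precedence Orders and an Impossibility Result

We begin with the case in which each vaccine has its own priority ordering. Here precedence orders emerge from axioms that do not mention them.

**Corollary 6.1.** *Suppose $r_c=1$ for all $c$. For every admissible mechanism there is an ordering of the categories such that, in every oversubscribed market, the served set is obtained by letting each category in turn take its best remaining patient.*

For larger reserves, two-category stages cannot be dispensed with.

**Proposition 6.2.** *With two categories and reserves $(n,1)$, at least $2^{n!}$ stages make pairwise different selections on oversubscribed markets. There are only $n+1$ precedence orders over the units.*

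Delacrétaz (2021) removes precedence by using fractional assignments: a patient who qualifies for $k$ categories takes $1/k$ of a unit from each. We can ask whether an admissible mechanism can imitate this outcome.

Let every reserve equal $n$. An **$h$-overlap market** for categories $c,d$ is an oversubscribed market in which $h$ patients are beneficiaries of exactly $c$ and $d$ and are among the top $n$ in both. Every other patient is a beneficiary of exactly one category. Equal sharing would serve $n-h/2$ exclusive beneficiaries of each of $c$ and $d$.

If these are the only categories, the equal-sharing stage serves $n-\lceil h/2\rceil$ and $n-\lfloor h/2\rfloor$ of them. A third category changes the answer.

**Corollary 6.3.** *Suppose there are at least three categories, each with reserve $n$, and let $h=\lceil n/2\rceil$. For every admissible mechanism there are categories $c,d$ and an $h$-overlap market in which it serves $n-h$ exclusive beneficiaries of $c$ and $n$ exclusive beneficiaries of $d$. Both numbers miss equal sharing by at least $n/4$.*

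For a fixed number of categories, the discrepancy is a constant fraction of the supply, however large the supply is. The three results of this section are proved in Appendix A.4.

## 7 Related Literature

Pathak, Sönmez, Ünver and Yenmez (2024) characterize the feasible matchings of a single market through cutoffs and through deferred acceptance. Aziz and Brandl (2021) characterize those of maximum size. We ask how matchings can be chosen across markets when path independence is required.

Sequential rules are studied by Kominers and Sönmez (2016) and, in much greater generality, by Aygün and Turhan (2025). That work shows that sequential composition is compatible with stability, and the easy Lemma A.4(b) is of this kind. Theorem 5.1 goes in the opposite direction.

The closest result is Theorem 3 of Doğan, Imamura and Yenmez (2026), which derives a fixed reserve order for two categories. Its assumptions include maximum utilization, consistent resolution of elementary conflicts, and invariance of the whole assignment when an unused eligibility is deleted. It covers markets that need not be oversubscribed. We allow any number of categories and impose no invariance on the assignment to categories. Proposition 6.2 shows that our axioms leave two categories very free, so the structure we obtain comes from the third.

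Echenique and Yenmez (2015), Sönmez and Yenmez (2022), and Doğan and Yıldız (2023) characterize reserve rules with a common priority ordering. Doğan, Doğan and Yıldız (2021) characterize lexicographic choice by varying capacity and inferring the priorities from choices. We fix capacity and vary given priorities, as Arrow (1951) varies preferences. The form of our conclusion resembles that of Moulin (2000) for divisible claims, where two-agent priority classes also admit extra rules.

The selection process adapts deferred acceptance (Gale and Shapley, 1962), with categories proposing. The construction for Theorem 5.2 borrows the rising offers of Crawford and Knoer (1981) and the approximate duality argument of Bertsekas (1988). Kavitha (2014) uses a related device to enlarge matchings. Our addition is to let a charging function resolve ties among offers.

## 8 Conclusion

For admissible mechanisms in oversubscribed markets, the policymaker's options are now explicit. She may divide reserves into portions, order those portions, and let two categories share a stage. She cannot let three do so. Each of these options is compatible with the max-in-max objective on the universal domain.

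Two questions remain open. In markets that are not oversubscribed, Theorem 5.1 identifies patients who must be served but need not determine the rest. We also do not know whether its conclusion survives without bounded depth.

## Appendix A: Omitted Proofs

### A.1 Preliminaries

Let $f$ be a charging function with quotas $r$. Here $r$ may have zero coordinates. In Lemmas A.1, A.2 and A.4(a) it may also have infinite ones.

The **increment** of $p$ in $L$ is $f(L)-f(L-p)$. To **strike** list $c$ is to remove its last entry from that list only, and the result is written $L/c$. If $N$ is a set of patients or a profile, $L-N$ is $L$ with the patients of $N$ deleted.

By (C1), $|f(L)|$ is at most the number of patients in $L$. Call $L$ **tight** if equality holds. In a tight profile every increment is a unit vector, and deletion preserves tightness. By (C2), an empty list has charge zero.

**Lemma A.1.** *If the last patient on list $c$ does not have increment $\mathbf 1_c$, then $f(L/c)=f(L)$. In all cases $f_c(L)-f_c(L/c)\in\{0,1\}$.*

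*Proof.* Call this patient $p$. By (C1), $f(L)=f(L-p)+u$ and $f(L/c)=f(L-p)+u'$, where each of $u,u'$ is zero or a unit vector. By (C2), $u=0$ forces $u'=0$, and $u=\mathbf 1_d$ with $d\ne c$ forces $u'=\mathbf 1_d$. Both claims follow. ∎

In particular, a list with charge zero can be emptied without changing $f$.

To **peel** list $c$, repeat the following step until the list is empty. If its last patient has increment $\mathbf 1_c$, delete her; otherwise strike the list. By Lemma A.1, peeling deletes exactly $f_c(L)$ patients, leaves the other coordinates of $f$ unchanged, and preserves tightness.

It follows that $f_c(L)$ is at most the length of list $c$. Moreover, peeling all lists of a tight profile in turn matches every patient to a list containing her, with $f_c(L)$ patients matched to $c$.

Now let $x\le r$ be finite, and run the selection process for $f$ with $x$ as the stopping quotas. Call a prefix profile $Q$ of $L$ **closed** if every $c$ has $f_c(Q)\ge x_c$ or $Q_c=L_c$.

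**Lemma A.2.** *(a) The process ends at the least closed prefix profile, denoted $L[x]$. Every profile it visits is tight and has charge at most $x$.*

*(b) A patient of $L[x]$ who is not in $X$ is a patient of $(L-X)[x]$.*

*Proof.* (a) A step preserves tightness, by (C3) if the patient is new and by (C2) otherwise. It preserves $f\le x$ by Lemma A.1 and (C2). The final profile is closed.

Suppose the current profile $P$ is contained in a closed $Q$, and $P_c=Q_c\ne L_c$. Then $f_c(P)\ge f_c(Q)\ge x_c$ by (C2), so list $c$ is not extended. Hence the process never leaves $Q$.

(b) Let $P=(L-X)[x]$. If $f_c(P)=x_c$, let $Q_c$ be the shortest prefix of $L_c$ containing $P_c$. Otherwise let $Q_c=L_c$. Then $Q-X=P$, so $Q$ is closed by (C1) and contains $L[x]$. ∎

Fix $D>|r|$, and call a profile **long** if every list has at least $D$ entries. A **rule** with reserves $r$ and depth $D$ selects a set of patients from every long profile, subject to three conditions.

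1. The selected patients can be matched to lists containing them, exactly $r_c$ to list $c$, so that each is above every unselected patient on her assigned list.
2. The selection is anonymous and depends only on the first $D$ entries of each list.
3. The selection is substitutable among long profiles.

A **padding** $\widehat L$ of an arbitrary profile $L$ appends at least $D$ new patients, called **dummies**, to each list.

**Lemma A.3.** *Given a rule, let $f_c(L)$ be $r_c$ minus the number of dummies of list $c$ selected from $\widehat L$. Then $f$ is a charging function with quotas $r$, and the non-dummies selected from $\widehat L$ are exactly $\mathrm{Ch}_f(L)$.*

*Proof.* By condition 2, $f$ is well defined and unchanged by renaming. By condition 1, $0\le f\le r$, the number of selected non-dummies is $|f(L)|$, and the selected dummies of each list form an initial segment of its dummies. In particular $f$ vanishes on the empty profile.

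When a patient of $L$ is deleted, every other selected patient remains selected. So no coordinate of $f$ rises and $|f|$ falls by at most one. This is (C1).

For (C2), insert $D$ further dummies into $\widehat L$ directly above the last entry of $L_c$. The result has the same first $D$ entries as a padding of $L/c$, and deleting the inserted dummies restores $\widehat L$. By substitutability, $f_d(L)\le f_d(L/c)$ for $d\ne c$, and $|f(L)|\ge|f(L/c)|$.

For (C3), regard the appended new patient as the first dummy of list $c$. She is selected if $f_c(L)<r_c$.

Finally, let $N=L[r]$. Since $N$ is tight, all its patients are selected from $\widehat N$. On each list of $\widehat L$ with $N_c\ne L_c$, insert $D$ further dummies directly after $N_c$. The result has the same first $D$ entries as a padding of $N$, so its selected non-dummies are the patients of $N$. No inserted dummy is selected, because these lists have $f_c(N)=r_c$. When the inserted dummies are deleted, all $|r|$ selected patients remain selected. They are therefore the selection from $\widehat L$. ∎

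**Lemma A.4.** *(a) For finite $x\le r$, the function $f^{\le x}(L)=f(L[x])$ is a charging function with quotas $x$. It selects the patients of $L[x]$.*

*(b) If $f,g$ are charging functions with finite quotas $r,r'$, then*
$$(f*g)(L)=f(L)+g\big(L-\mathrm{Ch}_f(L)\big)$$
*is a charging function with quotas $r+r'$. It selects $\mathrm{Ch}_f(L)\cup \mathrm{Ch}_g\big(L-\mathrm{Ch}_f(L)\big)$.*

*Proof.* (a) The profile $L[x]$ has at most $|x|$ patients. Thus, by Lemma A.2 and peeling, selecting its patients is a rule of any depth greater than $|x|$. On $\widehat L$, the process may first run to $L[x]$. By (C3) it then takes $x_c-f_c(L[x])$ dummies from each list $c$. Apply Lemma A.3.

(b) We first note that $f(L[r])=f(L)$. Indeed, $L$ arises from $L[r]$ by extending lists whose charge is already $r_c$. Such a step raises no coordinate and does not lower $|f|$, so it changes nothing. The same holds for $g$.

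Selecting by $f$ and then by $g$ is a rule of any depth greater than $|r|+|r'|$. Conditions 1 and 2 are inherited from the two selections. For condition 3, Lemma A.2(b) shows that deleting patients shrinks the set rejected by $f$, and hence the set then rejected by $g$.

On $\widehat L$, the first selection takes $\mathrm{Ch}_f(L)$ and $r_c-f_c(L)$ dummies from each list $c$. It leaves a padding of $L-\mathrm{Ch}_f(L)$ that is long enough for the second. Apply Lemma A.3. ∎

For $x\le r$, let $S_x$ be a profile of disjoint lists with lengths $x_c$. Let $S_x\oplus L$ put these lists, filled with patients not in $L$, above those of $L$. Since $f(S_x)=x$, the function
$$f^{>x}(L)=f(S_x\oplus L)-x$$
is a charging function with quotas $r-x$. If $z\le x$, and $L_c$ is empty whenever $z_c<x_c$, then (C3) gives
$$f(S_z\oplus L)=z+f^{>x}(L).\tag{1}$$

### A.2 Proof of Theorem 5.1

**Lemma A.5.** *Two charging functions that agree on all profiles with at most two nonempty lists are equal.*

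*Proof.* Let $f(L)\ne g(L)$, where $L$ has as few entries as possible. Let $p$ be last on any nonempty list $c$. The functions agree on $L-p$ and on $L/c$.

If $p$ has increment $\mathbf 1_c$ under both functions, they agree on $L$. If she has it under neither, they agree on $L$ by Lemma A.1. So she has it under exactly one, and $f_c(L)\ne g_c(L)$.

Thus $f(L)$ and $g(L)$ differ in at least three coordinates. But $f(L)-g(L)$ is a difference of two increments, so it has at most two nonzero coordinates. ∎

The main work is to prove the following.

**Proposition A.6.** *If $f$ has finite quotas, at least three of them positive, then $f=f^{\le y}*f^{>y}$ for some nonzero $y\le r$ with at most two positive coordinates.*

Lists with quota zero do not affect $f$, so we discard them. Say that $y$ **splits** $L$ if
$$f(L)=f(L[y])+f^{>y}(L-L[y]).$$
By Lemmas A.4 and A.5, it suffices to find $y$ that splits every profile with at most two nonempty lists.

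A lone patient is charged to one of her lists. Name the categories so that she is charged to 1 when she is on all lists, and to 2 when she is on all but list 1. Number the remaining categories $3,4,\dots$. A **pair profile** has all lists empty except possibly 1 and 2, and we write its charge as a pair.

For a pair profile $N$ and a list $E$ for a category $d\ge3$, let $N+E$ be the profile with that list added. Call $N$ **safe** if $f_d(N+E)=0$ for every $d\ge3$ and every list $E$ made of patients of $N$. In that case $f(N+E)=f(N)$. Deletion preserves safety, by (C1). So does appending to list 1 or 2 a patient who is not new, by (C2).

For $c\in\{1,2\}$, let $a_c$ be the largest length of a safe profile consisting of list $c$ alone. By Lemma A.1, a lone patient on lists $c$ and $d\ge3$ is charged to $c$, so $a_c\ge1$.

Also $a_c\le r_c$. To see this, take $r_c$ patients on list $c$ and one new patient on list 3, and then append the latter to list $c$. The total charge is $r_c+1$, so list 3 is charged. Put $a=(a_1,a_2,0,\dots,0)$.

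**Lemma A.7.** *A pair profile $N$ is safe if and only if it is tight and $f(N)\le a$.*

*Proof.* Let $N$ be safe with $n$ patients, and peel list 1. Deletions preserve safety. Suppose a step strikes patient $p$ from a safe profile $M$. For every list $E$ on the patients of $M$, she has the same increment in $M+E$ as in $M$, because $M$ and $M-p$ are safe. Hence $f_d((M/1)+E)=0$ by Lemma A.1.

Taking $E=(p)$ and using (C3) shows that $p$ is on list 2. So $M/1$ has the same patients as $M$ and is safe.

Peeling therefore ends with a safe single list of length $n-f_1(N)$. This length is at most $a_2\le r_2$, so it equals its charge $f_2(N)$. Thus $N$ is tight and $f_2(N)\le a_2$. Symmetrically, $f_1(N)\le a_1$.

Conversely, suppose $N$ is tight and unsafe with $f(N)\le a$, and has as few entries as possible. Choose $d$ and $E$ with $f_d(N+E)>0$. For every patient $p$, the profile $N-p$ is safe, so $f((N+E)-p)=f(N-p)$. By (C1), every patient has increment $\mathbf 1_d$ in $N+E$.

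Hence $f(N-p)$ does not depend on $p$. All patients then have the same increment in $N$, say $\mathbf 1_1$. If list 2 is nonempty, striking it changes neither $f(N)$ nor $f(N+E)$. By tightness it removes no patient, so it gives a smaller counterexample. If list 2 is empty, $N$ is a single list of length at most $a_1$, which is safe. ∎

**Lemma A.8.** *The vector $a$ splits every pair profile.*

*Proof.* First suppose that the pair profile $L$ has a tight prefix profile $N$ with $f(N)=a$. We claim that
$$f(L)=f\big(S_a\oplus(L-N)\big).\tag{2}$$
Take a patient $o$ of $N$, with increment $\mathbf 1_c$ in $N$. Form $L^*$ by inserting a new patient $s$ into list $c$ of $L$ directly after $N_c$. Then $L'=L^*-o$ has a prefix profile $N'$ consisting of $N-o$ with $s$ appended. By (C3), $N'$ is tight with charge $a$. Also $L'-N'=L-N$.

The restriction of $L^*$ to $s$ and the patients of $N$ has $|a|+1$ patients, so it is unsafe by Lemma A.7. By (C1), there are $d\ge3$ and a list $E$ on these patients with $f_d(L^*+E)>0$.

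The profile $(L^*+E)-s$ arises from $N+(E-s)$ by appending to lists 1 and 2. Since $N$ is safe, (C2) shows that its $d$-coordinate is zero. The same holds for $(L^*+E)-o$, since $N'$ is safe. By (C1),
$$f(L)=f(L^*+E)-\mathbf 1_d=f(L').$$
Replacing each original patient of $N$ in this way turns the prefix into $S_a$ and proves (2).

Now let $L$ be any pair profile and $N=L[a]$. If $f_c(N)<a_c$, then $N_c=L_c$, and $f_c(L)\le f_c(N)$ by (C2). Append $a_c-f_c(N)$ new patients to each such list in both profiles. This adds $a-f(N)$ to both charges and leaves $L-N$ unchanged. Applying (2) gives $f(L)+a-f(N)=a+f^{>a}(L-N)$. ∎

The vector $a$ need not split profiles involving a third category, so we may have to reduce it. Say that category 1 **yields at $m$** if there is a safe profile $L$, called a **witness**, such that $L/1$ is safe and, for some $b$,
$$f(L)=(m,b),\qquad f(L/1)=(m-1,b+1).$$
The last patient $o$ of list 1 is then also on list 2. By (C1), $f(L-o)=(m-1,b)$. Yielding is defined symmetrically for category 2.

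Append one patient to both lists of $S_{(a_1-1,a_2-1)}$. If her increment is $\mathbf 1_c$, this profile witnesses that $c$ yields at $a_c$. The remaining arguments treat categories 1 and 2 alike, so we may assume that 2 yields at $a_2$. Let $i$ be the largest $m$ at which 1 yields, with $i=0$ if there is none. Put
$$y=(i,a_2,0,\dots,0).$$

**Lemma A.9.** *The vector $y$ splits every pair profile.*

*Proof.* Let $N=L[y]$ and $H=L-N$. Continue the selection process from $N$ with quotas $a$. List 2 is not extended while $f_2$ keeps its value. If $f_1(N)<i$, list 1 is exhausted and nothing happens.

Otherwise, appending a new patient to list 1 adds $\mathbf 1_1$. Appending any other patient changes nothing. Indeed, by tightness and (C2), the only possible change is $\mathbf 1_1-\mathbf 1_2$, and by Lemma A.7 this would make category 1 yield above $i$.

So the patients of $L[a]$ are those of $N$ together with the set $T$ of the first $a_1-i$ patients of $H_1$, or all of them if there are fewer. By Lemma A.8,
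$$f(L)-f(N)=|T|\,\mathbf 1_1+f^{>a}(H-T).$$
The right side depends only on $H$. Applying the identity to $S_y\oplus H$ shows that it equals $f^{>y}(H)$. ∎

The next two lemmas also hold with categories 1 and 2 interchanged.

**Lemma A.10.** *If category 1 yields at $m\ge2$, it yields at $m-1$.*

*Proof.* Suppose not. Let $L$ be a witness at $m$, with $o$ and $b$ as above, and let $H=L/1$.

Every patient of $H$ has increment $\mathbf 1_2$. This holds for $o$. If it failed for some $p\ne o$, then $f(H-p)=(m-2,b+1)$. Lemma A.1 would give $f_1(L-p)\le m-1$, so $f(L-p)=(m-1,b)$. Then $L-p$ would be a witness at $m-1$.

By Lemma A.1, $f(H/1)=f(H)$, so $H/1$ is safe and has the same patients. They all still have increment $\mathbf 1_2$. This is clear for the struck patient. If it failed for another patient $p$, then $H-p$ would be a witness at $m-1$.

We can therefore strike all of list 1 without changing its charge $m-1>0$, which is impossible. ∎

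**Lemma A.11.** *Suppose category 1 yields at $m$. Let $H$ have all lists empty except 1 and possibly some $d\ge3$, with at least $m$ entries on list 1. Removing the $m$th patient of list 1 from list $d$ does not change $f(H)$.*

*Proof.* The **survivors** of a safe profile $G$ are the patients who are not deleted when list 2 is peeled. By tightness there are $f_1(G)$ of them, and all are on list 1. We order them by that list.

*Step 1. There are a safe $G$ and a patient $s$ with increment $\mathbf 1_2$ in $G$ such that the $m$th survivor of $G$ is not a survivor of $G-s$.*

Take a witness $L$ at $m$, with $o$ last on list 1. Suppose $o$ survives. Just before she is struck from list 2, she is last on both lists and has increment $\mathbf 1_1$. By (C3) and Lemma A.7, that intermediate profile is also a witness at $m$. So we may assume that *either $o$ does not survive in $L$, or $o$ is last on both lists of $L$.* Write $f(L)=(m,b)$.

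For $0\le t\le a_1-m+1$, form $G_t$ by inserting $t$ new patients into list 1 directly above $o$. By (C3), $G_t/1$ is tight with charge $(m-1+t,b+1)$. It is therefore safe, and so is $G_t$.

At the largest $t$, Lemmas A.1 and A.7 force $f(G_t)=(a_1,b+1)$. On the other hand $f_2(G_0)=b$. Let $t\ge1$ be least with $f_2(G_t)=b+1$, and put $G=G_t$. By (C1) and invariance under renaming, every inserted patient has increment $\mathbf 1_2$ in $G$.

The profile $G$ has $m+t-1$ survivors. They include the $t$ inserted patients, and only $o$ can follow these. So the $m$th survivor is an inserted patient, whom we take as $s$, unless $t=1$ and $o$ survives in $G$.

In that remaining case $o$ is the $m$th survivor, and we let $s$ be the single inserted patient. By (C3), $f(G-o)=(m,b)$, so $o$ has increment $\mathbf 1_2$ in $G$. Since she survives, she is not last on list 2. By the choice of $L$, she does not survive in $L=G-s$.

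*Step 2. Peeling is unaffected by the following extension.*

Let $M$ be any safe profile. Form $M\langle R,E\rangle$ by appending a sequence $R$ of patients outside $M$ to list 1 and giving category $d$ an arbitrary list $E$. Then
$$f_2(M\langle R,E\rangle)=f_2(M).$$
The inequality $\le$ is (C2). The inequality $\ge$ follows from (C1) and safety, on deleting the patients outside $M$.

The same identity holds for $M-p$. So a patient of $M$ has increment $\mathbf 1_2$ in $M\langle R,E\rangle$ exactly when she has it in $M$. Every profile met while peeling list 2 of $M$ is safe by Lemma A.7. Hence peeling list 2 deletes the same patients from $M\langle R,E\rangle$ as from $M$.

*Step 3. Conclusion.*

Take $G$ and $s$ from Step 1, and let $n=f_1(G)\le r_1$. We may assume that $H_1$ has at least $n$ entries. Otherwise append new patients until it does, which adds the same vector to both charges being compared.

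Name the patients of $G$ so that its survivors are the first $n$ patients of $H_1$, in order, and its other patients do not occur in $H$. Let $R$ be the rest of $H_1$, and let $E=H_d$. By Step 2, the following profiles have the same charges in coordinates 1 and $d$:

- $H$, which is obtained by peeling list 2 of $G\langle R,E\rangle$;
- $G\langle R,E\rangle$;
- $(G-s)\langle R,E-s\rangle$;
- the result of peeling list 2 of $(G-s)\langle R,E-s\rangle$.

By Steps 1 and 2, the $m$th patient of $H_1$ has been deleted from the last profile. That profile is therefore the same whether or not she appears in $E$. ∎

*Proof of Proposition A.6.* Lemma A.9 covers pair profiles. Profiles with lists 1 and 2 empty are covered by (1) with $z=0$.

It remains to consider $H$ with only lists $c\in\{1,2\}$ and $d\ge3$. Then $N=H[y]$ consists of the first $y_c$ entries of $H_c$, or all of them if there are fewer. By Lemma A.10, category $c$ yields at each of $1,\dots,y_c$. By Lemma A.11, we may remove the patients of $N$ from list $d$ one at a time without changing $f$. Using (1),
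$$f(H)=f\big(S_{f(N)}\oplus(H-N)\big)=f(N)+f^{>y}(H-N).$$
Thus $y$ splits $H$. ∎

*Proof of Theorem 5.1.* Take the depth $D$ greater than $q$. If every category has at least $D$ beneficiaries, each has an unserved one. By feasibility, every category is then filled with its own beneficiaries. Every long profile is the beneficiary profile of some market, so the mechanism defines a rule. Let $f$ be its charging function from Lemma A.3.

If $f$ has at most two positive quotas, it is a stage. Otherwise Proposition A.6 writes it as a stage followed by a charging function with smaller total quota. By induction and Lemma A.4(b), $\mathrm{Ch}_f$ is the selection of a staged rule.

Now take any market, with beneficiary profile $B$. For each $c$, add $D$ dummies who are directly above $\beta$ in $\pi_c$ and ineligible elsewhere. By Lemma A.3, the mechanism serves $\mathrm{Ch}_f(B)$ in the enlarged market. By substitutability it does so in the original market. If this set has $q$ members, nobody else can be served.

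In an oversubscribed market, the selection process either fills every quota or exhausts a list of length at least $q$. In both cases it selects $q$ patients. ∎

### A.3 Proof of Theorem 5.2

By Lemma A.4(b), the staged rule selects $\mathrm{Ch}_f$ for a charging function $f$ with quotas $r$. Put $K=q+1$ and $T=K(K+1)$. For an eligible pair, let $b(p,c)=1$ if $p\in\mathcal B_c$, and $b(p,c)=0$ otherwise.

*The mechanism.* Each category $c$ has a schedule of offers, in rounds $t=1,\dots,T$. In round $t$ it goes through $\mathcal E_c$ in priority order and offers patient $p$ the **level**
$$t-K+K\,b(p,c),$$
skipping her if this is not positive.

A **state** specifies an initial segment of each schedule. An offer in a state is **live** if its recipient has received no higher level. In the **live profile**, list $c$ consists of the recipients of the live offers of $c$, in schedule order. Let $F$ be the charge of the live profile, and call $c$ **full** if $F_c=r_c$.

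Start with no offers. While some category is not full and has offers left, let it make its next offer. An offer from $c$ to $p$ has one of three effects on the live profile:

- it changes nothing;
- it appends $p$ to list $c$;
- it deletes $p$ and then appends her to list $c$ as a new patient.

By (C1) and (C2), none of these raises $F_d$ for $d\ne c$. By (C1)–(C3), each preserves tightness when $c$ is not full. The argument of Lemma A.2(a) shows that the procedure ends at the least state in which every category is full or out of offers.

Serve every patient who has received an offer, and match these patients by peeling the final live profile. Call the matching $\mu$. It uses only live offers, so it complies with eligibility. The mechanism is anonymous. It respects priorities, because whenever $c$ makes an offer to a patient, it has already made one to everyone above her.

*Max-in-max.* Let $t_c$ be the round of the last offer made by $c$ if $c$ is full, and let $t_c=T$ otherwise. Put $u_c=T-t_c\ge0$. Let $v_p$ be the highest level received by $p$, or 0 if she received none. Define
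$$w(p,c)=T-K+K\,b(p,c)=K\big(K+b(p,c)\big).$$
Category $c$ has completed all rounds before $t_c$, so $v_p+u_c\ge w(p,c)-1$ for every eligible pair. For a pair matched by $\mu$, we have $v_p+u_c\le w(p,c)$. Moreover, $v_p=0$ for unserved patients and $u_c=0$ for categories that are not full. Hence every matching $\mu'$ that complies with eligibility satisfies
$$w(\mu')-q\ \le\ \sum_p v_p+\sum_c r_cu_c\ \le\ w(\mu).$$
Both weights are multiples of $K>q$, so $w(\mu')\le w(\mu)$. The quantity $w(\mu)/K$ is $K$ times the number served plus the number of beneficiary assignments, and the latter is less than $K$. Thus $\mu$ is max-in-max, and in particular non-wasteful.

*Path independence.* Take the final state of a sub-market. In the larger market, let each category that was full run through its last offer in that state, and let every other category run through its whole schedule.

Whether an offer is live depends only on offers to the same patient. Deleting the additional patients therefore gives the final live profile of the sub-market. By (C1), every category is full or out of offers, so the procedure in the larger market stays within this state. A patient of the sub-market who is served in the larger market is thus served in the sub-market. This is substitutability.

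If unserved patients leave, all served patients remain served, and the maximum size of a matching cannot grow. This gives consistency, and hence path independence.

*Oversubscribed markets.* First-round offers go only to beneficiaries and all have level 1. The selection process for $f$ on the beneficiary profile $B$ is therefore a valid run of the procedure. In an oversubscribed market it ends with every category full. The mechanism then serves $\mathrm{Ch}_f(B)$, which depends only on the first $q$ entries of each list. This also proves bounded depth. ∎

### A.4 Proofs for Section 6

*Proof of Corollary 6.1.* Consider a stage with quota 1 for each of $c$ and $d$. Say that a lone patient on both lists is charged to $c$. The selection process can take the top patient of list $c$ and then extend list $d$ until a new patient appears. So the stage acts as $c$ followed by $d$. Apply Theorem 5.1. ∎

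For the next proof, and for the claim about equal sharing in Section 6, we use a consequence of Lemma A.2(a). In an oversubscribed market, a closed prefix profile with exactly $q$ patients contains precisely the selected patients.

*Proof of Proposition 6.2.* In Example 4.3, set $g(\sigma)=\min(m,n)$ for permutations of size $m\ne n$. Choose $g(\sigma)\in\{n-1,n\}$ freely for each of the $n!$ permutations of size $n$. Every such $g$ is allowed.

Consider a market in which $n$ shared patients head both lists in pattern $\sigma$, followed by many exclusive beneficiaries. The stage selects the shared patients and one other patient. That patient is exclusive to category 2 if $g(\sigma)=n$, and to category 1 otherwise. Different choices of $g$ therefore give different selections.

A precedence order is determined by the position of the single unit of category 2, so there are $n+1$ of them. ∎

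*Proof of Corollary 6.3.* Take the staged rule from Theorem 5.1. Consider the first stage after which the cumulative quotas $x$ satisfy $x_c\ge h$ for some $c$. That stage changes at most two coordinates, so some category $d$ still has $x_d\le h-1$.

Put $h$ shared patients in positions $1,\dots,h$ of list $c$ and in positions $h,\dots,2h-1$ of list $d$. Fill all other positions with exclusive beneficiaries, making each list long. Since $2h-1\le n$, this is an $h$-overlap market.

The prefixes with lengths given by $x$ are disjoint, so by (C3) the stages up to this point select exactly their patients. These include all shared patients, through list $c$. The remaining lists are disjoint, and each category fills the rest of its reserve with exclusive beneficiaries. The mechanism thus serves $n-h$ exclusive beneficiaries of $c$ and $n$ of $d$. ∎
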